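# A short proof of quantitative results on the Proximal Point Algorithm, without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an accretive operator in a real normed space which has a zero $p$ and satisfies the range condition. We show by one elementary induction that the $n$-th residual of the proximal point algorithm with positive step sizes $\gamma_k$ is at most $\sqrt8\,\|x_0-p\|/(\sum_{k<n}\gamma_k^2)^{1/2}$. For step sizes bounded away from $0$, and with the range condition imposed on $\overline{D(A)}$, this gives short proofs of Kohlenbach's rate of convergence (in complete spaces, given a modulus of regularity) and of his rate of metastability (given a modulus of total boundedness). His hypothesis of uniform convexity is not needed, and where it holds our bounds are no larger than his.

**Keywords:** Accretive operators, proximal point algorithm, normed spaces, rates of convergence, metastability.

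**Mathematics Subject Classification (2020):** 47H06, 47J25, 03F10

## 1 Introduction

The Proximal Point Algorithm (PPA) of Martinet [11] and Rockafellar [15] searches for a zero of an operator $A$ by applying resolvents of $A$ in succession. For accretive operators in uniformly convex spaces, and step sizes bounded away from $0$, Kohlenbach [7] obtained a general rate of convergence in terms of a modulus of regularity (Theorem 8 there). He also gave a rate for the particular case of operators which are uniformly accretive at zero (Theorem 10), and a rate of metastability in the boundedly compact case (Theorem 12).

The main task is to bound the time at which the residual becomes small. In [7] this is done by importing a modulus of strong nonexpansivity for resolvents from [6], deriving a modulus of $\liminf$, and proving that the residuals decrease. Theorems 8 and 12 are then obtained from the general theorems on Fejér monotone sequences in [9] and [8], the latter with the help of the resolvent identity.

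We bound the residual directly, by comparing the distances $\|x_i-x_j\|$ with an explicit quadratic expression (Proposition 1). This needs only accretivity and the triangle inequality. Theorems 8 and 12 of [7] then follow in a few lines each (Theorems 4 and 7 below). Strong nonexpansivity, the monotonicity of the residuals, the resolvent identity and the theorems of [8, 9] all drop out of the proofs, and so does uniform convexity. For the particular case in Theorem 10 of [7], Kohlenbach and Powell [10, Theorem 4.2] already have a short argument in arbitrary Banach spaces. We include a version of it (Theorem 6) so that all three theorems are covered, and claim no novelty for that part.

In Hilbert spaces Proposition 1 holds with constant $1$ by Brézis and Lions [2]. In general Banach spaces and for constant step sizes, the residuals tend to $0$ by Reich and Shafrir [14], and Nicolae [12] gave a rate which is exponential in $1/\varepsilon$. The two-index inequality (3) below is a standard tool for nonlinear semigroups (Crandall and Liggett [4], Kobayashi [5]), and our quadratic expression is a relative of the one with which Kobayashi compares two implicit schemes. The idea of bounding a residual through a recursion for all pairwise distances comes from the work of Baillon and Bruck [1] and of Cominetti, Soto and Vaisman [3] on the Krasnoselskii–Mann iteration. We are not aware of an earlier statement of Proposition 1 for arbitrary normed spaces. The passage from small residuals to Theorems 4 and 7 follows the ideas of [9] and [8], but is carried out in full.

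## 2 Main Results

Throughout, $X\neq\{0\}$ is a real normed space with normalized duality mapping $J$, and $A\subseteq X\times X$ is accretive: for $(x,u),(y,v)\in A$ there is $f\in J(x-y)$ with $\langle u-v,f\rangle\ge0$. Evaluating $f$ at $x-y+\lambda(u-v)$ gives

$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad(\lambda>0).\tag{1}$$

Hence the resolvent $J_{\lambda A}:=(I+\lambda A)^{-1}$ is single valued. Applying (1) to $(J_{\lambda A}x,(x-J_{\lambda A}x)/\lambda)$ and $(y,v)$, we get

$$\|J_{\lambda A}x-y\|\le\|x-y\|+\lambda\|v\|\qquad\big(x\in R(I+\lambda A),\ (y,v)\in A\big).\tag{2}$$

We assume that $0\in Ap$ and that the *range condition* $D(A)\subseteq R(I+\lambda A)$ holds for all $\lambda>0$. Given $(\gamma_n)\subset(0,\infty)$ and $x_0\in R(I+\gamma_0A)$, the PPA and its residuals are

$$x_{n+1}:=J_{\gamma_nA}x_n,\qquad v_{n+1}:=\frac{x_n-x_{n+1}}{\gamma_n}\in Ax_{n+1}.$$

Fix $b>0$ with $b\ge\|x_0-p\|$. By (2) the sequence $(\|x_n-p\|)$ is nonincreasing. So all $x_n$ lie in the closed ball $\overline B(p,b)$, and $\|x_i-x_j\|\le2b$ for all $i,j$.

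**Proposition 1.** *For all $n\ge1$,*

$$\|v_n\|\le\frac{\sqrt8\,b}{\sigma_n},\qquad\text{where }\ \sigma_n:=\Big(\sum_{k<n}\gamma_k^2\Big)^{1/2}.$$

**Proof:** Fix $n$ and put $c_k:=\gamma_{k-1}/(\sqrt2\,\sigma_n)$ for $1\le k\le n$, so that $\sum_kc_k^2=\frac12$. For $0\le i\le j\le n$ let

$$s_{i,j}:=\sum_{i<k\le j}c_k,\qquad r_i:=\sum_{i<k\le n}c_k^2,\qquad w_{i,j}:=(1-s_{i,j})^2-r_i-r_j.$$

For $1\le i<j\le n$ put $\theta:=c_j/(c_i+c_j)$ and $\lambda:=\theta\gamma_{i-1}=(1-\theta)\gamma_{j-1}$. Then

$$x_i-x_j+\lambda(v_i-v_j)=\theta(x_{i-1}-x_j)+(1-\theta)(x_i-x_{j-1}),$$

and so by (1)

$$\|x_i-x_j\|\le\theta\|x_{i-1}-x_j\|+(1-\theta)\|x_i-x_{j-1}\|.\tag{3}$$

Expanding the squares gives $w_{i-1,j}=w_{i,j}-2c_i(1-s_{i,j})$ and $w_{i,j-1}=w_{i,j}+2c_j(1-s_{i,j})$. Thus $w$ satisfies the same recursion with equality:

$$w_{i,j}=\theta w_{i-1,j}+(1-\theta)w_{i,j-1}.\tag{4}$$

We show by induction on $i+j$ that $s_{i,j}\le1$ implies

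$$\|x_i-x_j\|\le2b\,(1-w_{i,j}).\tag{5}$$

Note that (5) is automatic for any pair with $w_{i,j}\le0$.

- If $i=j$, then (5) holds because $w_{i,i}\le1$.
- If $i=0$, then $r_0+r_j=1-\sum_{k\le j}c_k^2\ge1-s_{0,j}^2\ge(1-s_{0,j})^2$, so $w_{0,j}\le0$.
- If $1\le i<j$, then (5) holds for $(i,j-1)$ by induction. It also holds for $(i-1,j)$: either the induction hypothesis applies, or $0<s_{i-1,j}-1\le c_i$, in which case $w_{i-1,j}\le c_i^2-r_{i-1}\le0$. Now (3) and (4) give (5) for $(i,j)$.

Finally, $s_{n-1,n}=c_n\le1$ and $w_{n-1,n}=1-2c_n$. So (5) yields $\gamma_{n-1}\|v_n\|\le4bc_n$, which is the claim. □

From now on we assume that $\gamma_n\ge\gamma>0$ for all $n\in\mathbb N$.

To compare bounds, recall that $\eta:(0,2]\to(0,1]$ is a modulus of uniform convexity for $X$ if $\|x\|,\|y\|\le1$ and $\|x-y\|\ge t$ imply $\|\frac12(x+y)\|\le1-\eta(t)$. Given such an $\eta$, the rates in [7] are built from

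$$\rho(\varepsilon):=\left\lceil\frac{b}{\omega_\eta(b,\gamma\varepsilon)}\right\rceil+1,\qquad\omega_\eta(b,\delta):=\begin{cases}\frac14\,\delta\,\eta(\delta/b)&\text{if }\delta\le2b,\\ 1&\text{otherwise.}\end{cases}$$

**Corollary 2.** *Let $\tau(\varepsilon):=\lfloor8b^2/(\gamma\varepsilon)^2\rfloor+1$. Then*

$$\forall\varepsilon>0\ \forall n\ge\tau(\varepsilon)\ \ (\|v_n\|<\varepsilon).\tag{6}$$

*If $X$ is uniformly convex with modulus $\eta$, then $\tau\le\rho$.*

**Proof:** Since $\sigma_n\ge\gamma\sqrt n$, Proposition 1 gives (6). Put $t:=\gamma\varepsilon/b$. If $t>2$, then $\tau(\varepsilon)\le2\le\rho(\varepsilon)$. If $t\le2$, then testing $\eta$ on a unit vector $e$ and on $(1-t)e$ shows $\eta(t)\le t/2$. Hence $b/\omega_\eta(b,\gamma\varepsilon)=4/(t\eta(t))\ge8/t^2$. □

**Definition 3** ([9])**.** *Put $F(x):=\inf\{\|v\|:v\in Ax\}$, where $\inf\emptyset=\infty$, and $zer\,F:=F^{-1}(0)$. A function $\phi:(0,\infty)\to(0,\infty)$ is a modulus of regularity for $A$ w.r.t. $zer\,A$ and $\overline B(p,b)$ if*

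$$\forall\varepsilon>0\ \forall x\in\overline B(p,b)\ \ \big(F(x)<\phi(\varepsilon)\to\operatorname{dist}(x,zer\,F)<\varepsilon\big).$$

**Theorem 4.** *Suppose that $X$ is complete, that $\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$, and that $\phi$ is a modulus of regularity as in Definition 3. Then $(x_n)$ converges to a zero $z$ of $A$, and*

$$\forall\varepsilon>0\ \forall n\ge\tau(\phi(\varepsilon/2))\ \ (\|x_n-z\|<\varepsilon).$$

*In particular, if $X$ is uniformly convex, then the rate $\rho(\phi(\varepsilon/2))+1$ of* [7, Theorem 8] *holds.*

**Proof:** Let $N:=\tau(\phi(\varepsilon/2))$. By (6) we have $F(x_N)<\phi(\varepsilon/2)$, so $\|x_N-q\|<\varepsilon/2$ for some $q\in zer\,F$. Taking the infimum over $v\in Aq$ in (2) shows that $(\|x_n-q\|)$ is nonincreasing. Therefore

$$\|x_n-x_m\|\le2\|x_N-q\|<\varepsilon\qquad(n,m\ge N).$$

So $(x_n)$ converges, at the stated rate, to some $z\in\overline{D(A)}$. By (2) and (6),

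$$\|J_Az-x_n\|\le\|z-x_n\|+\|v_n\|\to0.$$

Thus $J_Az=z$, that is, $0\in Az$. □

For the next class of operators a telescoping sum suffices, as in [10].

**Definition 5** (see [7, 10])**.** *$A$ is uniformly accretive at zero with modulus $\Theta$ if for all $\varepsilon,K>0$ we have $\Theta_K(\varepsilon)>0$ and*

$$\forall(x,u)\in A\ \big(\|x-p\|\in[\varepsilon,K]\to\exists f\in J(x-p)\ (\langle u,f\rangle\ge\Theta_K(\varepsilon))\big).$$

**Theorem 6.** *If $A$ is uniformly accretive at zero with modulus $\Theta$, then $p$ is its only zero and*

$$\forall\varepsilon>0\ \forall n\ge\left\lfloor\frac{b^2}{2\gamma\Theta_b(\varepsilon)}\right\rfloor+1\ \ (\|x_n-p\|<\varepsilon).$$

*In particular, if $X$ is uniformly convex, then the rate $\rho(\Theta_b(\varepsilon)/b)+1$ of* [7, Theorem 10] *holds.*

**Proof:** A zero $q\ne p$ would violate Definition 5 with $(x,u)=(q,0)$ and $\varepsilon=K=\|q-p\|$. Put $a_i:=\|x_i-p\|$ and suppose that $a_n\ge\varepsilon$. For $1\le i\le n$ we have $a_i\in[\varepsilon,b]$, so some $f\in J(x_i-p)$ satisfies

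$$a_i^2+\gamma\Theta_b(\varepsilon)\le\langle x_i-p+\gamma_{i-1}v_i,f\rangle=\langle x_{i-1}-p,f\rangle\le\tfrac12(a_{i-1}^2+a_i^2).$$

Summing gives $n\le t:=b^2/(2\gamma\Theta_b(\varepsilon))$, which proves the rate. The last assertion follows from Corollary 2 and $\lfloor t\rfloor+1\le\lfloor32t^2\rfloor+1=\tau(\Theta_b(\varepsilon)/b)$. □

We turn to metastability. Following [8], $\alpha:\mathbb N\to\mathbb N$ is a *II-modulus of total boundedness* for a set $S$ if for every $k\in\mathbb N$ and every sequence $(y_l)$ in $S$ there are $l<l'\le\alpha(k)$ with $\|y_l-y_{l'}\|\le1/(k+1)$.

**Theorem 7.** *Suppose that $x_0\in\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$. Let $\alpha$ be a II-modulus of total boundedness for a set containing all $x_n$, such as $\overline{D(A)}\cap\overline B(0,M)$ with $M\ge b+\|p\|$. Given $k\in\mathbb N$ and $g:\mathbb N\to\mathbb N$, define*

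$$h(n):=\max_{i\le n}\,\max\{2k+1,\ i+g(i)-1,\ (8k+8)g(i)\},\qquad T(K):=\tau\left(\frac1{(K+1)\max_{l\le K}\gamma_l}\right),$$

$$N_0:=0,\qquad N_{l+1}:=T(h(N_l)),\qquad P:=\alpha(8k+7).$$

*Then*

$$\exists n\le N_P\ \forall i,j\in[n,n+g(n)]\ \forall l\le k\ \left(\|x_i-x_j\|\le\frac1{k+1}\ \wedge\ \|x_i-J_{\gamma_lA}x_i\|\le\frac1{k+1}\right).$$

*If $X$ is uniformly convex, then $N_P$ is at most the bound $\Psi(k,g,\alpha)$ of* [7, Theorem 12].

**Proof:** Put $\delta:=1/(8k+8)$. The map $T\circ h$ is nondecreasing and $N_0=0$, so $(N_l)$ is nondecreasing. Applying $\alpha$ to $(x_{N_l})$, we obtain indices $n\le N_P$ and $m\ge T(h(n))$ with $\|x_n-x_m\|\le\delta$. With $K:=h(n)$, (6) gives

$$\gamma_l\|v_m\|\le\frac1{K+1}\qquad(l\le K).$$

Let $i\in[n,n+g(n)]$. Since $i-1\le K$, repeated use of (2) with $(y,v)=(x_m,v_m)$ yields

$$\|x_i-x_m\|\le\|x_n-x_m\|+\sum_{n\le l<i}\gamma_l\|v_m\|\le\delta+\frac{g(n)}{K+1}\le2\delta.$$

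Hence $\|x_i-x_j\|\le4\delta$ for $i,j\in[n,n+g(n)]$. For $l\le k$, (2) and $K\ge2k+1$ also give

$$\|x_i-J_{\gamma_lA}x_i\|\le2\|x_i-x_m\|+\gamma_l\|v_m\|\le4\delta+\frac1{2k+2}=\frac1{k+1}.$$

In our notation the bound of [7] is the $P$-th iterate of $\Phi\circ h$ at $0$, where

$$\Phi(K)=\rho\left(\frac1{(K+1)\gamma C_K}\right),\qquad C_K\ge2+\max_{l\le K}\frac{\gamma_l}{\gamma}.$$

As $\tau$ is nonincreasing and $\tau\le\rho$, we have $T\le\Phi$. Since $T\circ h$ is nondecreasing, induction gives $N_l\le(\Phi\circ h)^l(0)$ for all $l$. □

**Remark 8.** The rates in Theorems 4 and 7 use only that $\tau$ is a nonincreasing function with positive integer values which satisfies (6). They therefore remain valid if $\gamma_n\ge\gamma$ is weakened to $\sum_n\gamma_n^2=\infty$, with $\tau(\varepsilon):=\min\{n\ge1:\sigma_n>\sqrt8\,b/\varepsilon\}$.

**Remark 9.** It is noted in [7] that, if $\eta(t)/t$ is nondecreasing, one may use $\omega_\eta(b,\delta):=\frac b2\eta(\delta/b)$ for $\delta\le2b$. Then $\rho(\varepsilon)=\lceil2/\eta(t)\rceil+1$ for $t=\gamma\varepsilon/b\le2$. The resulting variants of the three rates are covered as well.

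If $\dim X\ge2$, Nordlander's inequality [13] states that $\eta(t)\le1-\sqrt{1-t^2/4}$. So $\eta(t)\le t^2/4$, and again $\tau\le\rho$.

If $X=\mathbb R$, accretivity gives $(x_i-p)v_i\ge0$, so $|x_{i-1}-p|=|x_i-p|+\gamma_{i-1}|v_i|$. Moreover, (1) applied to $(x_i,v_i)$ and $(x_{i+1},v_{i+1})$ with $\lambda=\gamma_i$ gives $|v_{i+1}|\le|v_i|$. Hence $n\gamma|v_n|\le b$, and by Remark 8 we may take $\tau(\varepsilon):=\lfloor b/(\gamma\varepsilon)\rfloor+1$. This is at most $\rho(\varepsilon)$ because $\eta(t)\le t/2$, and the rate in Theorem 6 is still at most $\tau(\Theta_b(\varepsilon)/b)$.
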